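# Non-Oblivious Single-Swap Local Search for Metric k-Median Has Locality Gap at Most 3

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study local search for the metric $k$-median problem when a move exchanges one open facility for one closed facility. Arya et al. showed that this procedure has locality gap 5 when moves are judged by the service cost, and that exchanging $p$ facilities at a time lowers the gap to $3+2/p$. We keep single swaps and judge them by an explicit potential, in which a client pays a discounted average of its distances to several nearest open facilities. We prove that every local optimum of this potential costs at most 3 times the best solution with the same number of facilities. Single swaps therefore give a better guarantee than the classical procedure gives for any fixed $p$. An instance with $k=3$ shows that the locality gap of our procedure is at least $103/35>2.94$.

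## 1. INTRODUCTION

In the $k$-median problem we must open $k$ facilities so that the total distance from the clients to their nearest open facilities is small. This total is the *service cost*. We consider only distances that form a metric. The simplest heuristic for the problem repeatedly closes one facility and opens another. Its quality is measured by its *locality gap*, the supremum of the ratio between the service cost of a local optimum and that of a global optimum.

Korupolu, Plaxton and Rajaraman [12] obtained a constant guarantee for local search when it may open more than $k$ facilities. Arya et al. [2] removed the extra facilities. They proved that the locality gap is 5 for single swaps and $3+2/p$ for swaps of up to $p$ facilities, and they gave matching examples. Gupta and Tangwongsan [8] simplified the proof by mapping each optimal facility to the nearest facility of the local optimum.

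A search is *non-oblivious* if it compares solutions by a potential other than the objective [1, 11]. Filmus and Ward [7] used this idea for maximum coverage, rewarding elements that are covered more than once. The work closest to ours is that of Cohen-Addad, Gupta, Hu, Oh and Saulpic [6], who added a truncated distance to the second nearest facility to each client's cost. They proved that a local optimum under swaps of size $p(\varepsilon)$ costs at most $2.836+\varepsilon$ times any solution with $k-r(\varepsilon)$ facilities, where $p(\varepsilon)$ and $r(\varepsilon)$ are very large constants. A separate reduction turns this into a true approximation algorithm. To our knowledge, no locality gap below 5 has been published for single swaps. Nor do we know of a published bound of 3 for any fixed swap size against an optimum with the same number of facilities.

Other methods give smaller approximation ratios. The first constant factor came from LP rounding [4]. It was improved by the primal-dual and greedy methods [10, 9], by pseudo-approximation [13], and more recently to $2+\varepsilon$ [5] and $1.95$ [3]. A recent preprint [14] reaches $1+2/e+\varepsilon$, which matches the hardness bound [9]. We do not improve these ratios. Our subject is the guarantee that local optimality alone can provide.

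**Our Results:** We define a potential $\Phi$ that is a sum over the clients. Each term depends only on the distances from that client to the open facilities.

1. For metric $k$-median, single-swap local search on $\Phi$ has locality gap at most 3 (Theorem 3.8). This improves the bound 5 of [2] with the same neighborhood, and it is smaller than $3+2/p$ for every $p$. The comparison uses no extra facilities and has no additive $\varepsilon$. Accepting only swaps that make sufficient progress gives a $(3+\varepsilon)$-approximation in time polynomial in the input size and $1/\varepsilon$.

2. The locality gap of this procedure is at least $103/35$ (Theorem 3.9), so our analysis is within 2% of the truth.

Three ideas come from [6]: rewarding backup facilities, letting an optimal facility divide its support among nearby local facilities according to their distances, and bounding a weighted sum of swaps one client at a time. The new ingredients are the potential, a rule for dividing the support among any number of facilities, and a way of realizing this division by single swaps.

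Section 2 fixes notation and describes the search. In Section 3 we define the potential, construct the swaps used in the analysis, and prove both bounds. Section 4 lists open problems.

## 2. NOTATION AND PRELIMINARIES

An instance consists of finite sets $F$ of facilities and $C$ of clients, an integer $1\le k\le |F|$, and nonnegative distances $c(\cdot,\cdot)$ on $F\cup C$. The distances are symmetric and obey the triangle inequality. For a point $v$ and a nonempty set $T\subseteq F$, write
$$c(v,T)=\min_{s\in T}c(v,s),\qquad \bar c(v,T)=\frac1{|T|}\sum_{s\in T}c(v,s).$$
A solution is a set $S\subseteq F$ of $k$ facilities, and $\mathrm{cost}(S)=\sum_{j\in C}c(j,S)$. We write $z^+=\max\{z,0\}$.

The swap $\langle s,s'\rangle$, for $s\in S$ and $s'\notin S$, replaces $S$ by $S-s+s'$. A solution is *locally optimal* if no swap decreases the potential $\Phi$ of Section 3.1. Figure 1 gives the polynomial-time version of the search, for $0<\varepsilon\le1$.

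> 1. Let $S$ be any set of $k$ facilities.
> 2. As long as some swap has $\Phi(S-s+s')<\left(1-\frac{\varepsilon}{8k}\right)\Phi(S)$, perform it.
> 3. Output $S$.
>
> **Figure 1: Single-swap search guided by a potential.**

The potential will lie between $\frac23\mathrm{cost}(S)$ and $\mathrm{cost}(S)$. Let $c_{\min}$ and $c_{\max}$ be the smallest and largest positive distances. Then $\Phi$ is either zero or between $\frac23c_{\min}$ and $|C|c_{\max}$. Hence the search stops after $O\big((k/\varepsilon)\log(2|C|c_{\max}/c_{\min})\big)$ swaps, and each step examines at most $k|F|$ candidates.

## 3. THE K-MEDIAN PROBLEM

### 3.1 Local search with swaps and a potential

For $m\ge1$, let
$$\mu_m=\frac23+\frac1{3m},$$
so that $\mu_1=1$, $\mu_2=\frac56$, $\mu_3=\frac79$ and $\mu_4=\frac34$. A client may choose any nonempty *group* of open facilities. It pays its average distance to the group, discounted according to the size of the group:
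$$\phi_j(S)=\min_{\emptyset\ne T\subseteq S}\ \mu_{|T|}\,\bar c(j,T),\qquad \Phi(S)=\sum_{j\in C}\phi_j(S).$$
The following properties are immediate.

**Claim 3.1.**

1. $\frac23c(j,S)\le\phi_j(S)\le c(j,S)$.
2. If $S\subseteq S'$, then $\phi_j(S')\le\phi_j(S)$.
3. If $T$ attains the minimum, no facility of $S\setminus T$ is closer to $j$ than a member of $T$.

By the last property, $\phi_j(S)$ can be computed from the prefix sums of the sorted distances.

The discounts are chosen to satisfy
$$3\mu_{m-1}-1=\frac m{m-1}\qquad(m\ge2).\tag{1}$$
To see why, suppose that an optimal facility $o$ is at distance 2 from each of $m$ open facilities, and that a client lies halfway between $o$ and one of them. Closing that facility raises the client's payment by at most $3\mu_{m-1}-1$. Suppose that $o$ can prevent a fraction $1/m$ of the closings of each of the $m$ facilities. By (1), the remaining fraction then costs the client at most 1, whatever the value of $m$.

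In Sections 3.2 to 3.4 we assume $k\ge2$ and fix two arbitrary solutions $S$ and $S^*$. They may intersect. We give weights to the pairs $\langle s,o\rangle$ with $s\in S$ and $o\in S^*$, and we bound the weighted change in $\phi_j$ for each client. If $o\in S$, then $S-s+o\subseteq S$, so by Claim 3.1 such a pair does not decrease $\Phi$.

### 3.2 Protecting the facilities of S

Each $o\in S^*$ assigns a *protection* $\gamma_{so}\in[0,1]$ to each $s\in S$. We will arrange that the clients of $o$ are charged for closing $s$ only to extent $1-\gamma_{so}$.

Fix $o$ and drop it from the notation. Let $D_s=c(o,s)$, and list $S$ as $s_1,\dots,s_k$ in nondecreasing order of $D_s$. Write $D_i$ and $\gamma_i$ for the values at $s_i$, with $D_3=\infty$ if $k=2$. Put $x=D_2/D_1$, with $x=\infty$ if $D_1=0$. Call $o$ *sparse* if $D_3\ge2D_1$, and *crowded* otherwise.

* If $o$ is sparse, set $\gamma_1=\min\{1,x/2\}$, $\gamma_2=1-\gamma_1$, and $\gamma_i=0$ for $i\ge3$.
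* If $o$ is crowded, then $D_1>0$. For $s\in S$ and nonempty $B\subseteq S-s$, define
$$\psi(s,B)=\mu_{|B|}\left(1+\frac{2\,\bar c(o,B)}{D_s}\right)-1,\qquad \psi_s=\min_B\psi(s,B),$$
and set $\gamma_s=1-1/\max\{1,\psi_s\}$.

**Claim 3.2.** We have $\gamma_1\ge\dots\ge\gamma_k\ge0$, $\sum_i\gamma_i\le1$ and $\gamma_1\le x/2$. If $o$ is crowded, then $\gamma_1<7/10$.

*Proof.* The sparse case is clear, so let $o$ be crowded. Suppose that $D_s\le D_{s'}$, and let $B$ attain $\psi_s$. If $s'\in B$, replace it by $s$. The resulting set shows that $\psi_{s'}\le\psi_s$. Thus the protections are nonincreasing.

Taking $B=\{s_2\}$ gives $\gamma_1\le1-1/(2x)\le x/2$. Taking $B=\{s_2,s_3\}$ gives $\psi_{s_1}\le\frac56\cdot5-1=\frac{19}6$, so $\gamma_1\le\frac{13}{19}<\frac7{10}$.

It remains to bound the sum. Let $P=\{s_1,\dots,s_m\}$ be the set of facilities with positive protection. We may assume that $m\ge2$. Put $z_i=D_i/\bar c(o,P)$, so that the $z_i$ have mean 1, and put $\mu=\mu_{m-1}$. Then
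$$1<\psi_{s_i}\le\psi(s_i,P-s_i)=\frac{\kappa-\lambda z_i}{z_i},\qquad\text{where }\ \kappa=\frac{2\mu m}{m-1},\quad \lambda=1-\mu+\frac{2\mu}{m-1}>0.$$
Hence $0<z_i<\kappa/\lambda$ and $1-\gamma_i\ge z_i/(\kappa-\lambda z_i)$. The function $z/(\kappa-\lambda z)$ is convex on this interval. Jensen's inequality and (1) give
$$\sum_{i=1}^m(1-\gamma_i)\ge\frac m{\kappa-\lambda}=\frac m{3\mu-1}=m-1.\qquad\square$$

Several facilities of $S^*$ may protect the same $s$, and a single swap can open only one of them. As a result, we may be unable to open $o$ to extent 1. We measure the shortfall by
$$\ell(\gamma)=\max\left\{\frac{\gamma^2}3,\ \frac\gamma2-\frac16,\ \gamma-\frac12\right\},\qquad \Lambda=\Lambda_o=\sum_{s\in S}\ell(\gamma_s).$$
The function $\ell$ is convex and satisfies $0\le\ell(\gamma)\le\gamma^2/2$. Its three expressions attain the maximum on $[0,\frac12]$, $[\frac12,\frac23]$ and $[\frac23,1]$, respectively.

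**Claim 3.3.**

(a) $\Lambda\le\gamma_1/2\le1/2$.

(b) If $\gamma_1\le7/10$, then $\Lambda\le\gamma_1/3$. In particular, this holds when $o$ is crowded.

(c) $\Lambda\le\frac16+\frac13(x-1)$.

(d) $\Lambda\le\frac15(\gamma_1+\gamma_2)+\frac3{10}(x-1)$, and the last term can be omitted if $\gamma_1\le5/9$.

*Proof.* Part (a) follows from $\ell(\gamma_i)\le\gamma_1\gamma_i/2$. For $i\ge2$ we have $\gamma_i\le\gamma_2\le\frac12$, and so
$$\Lambda\le\ell(\gamma_1)+\tfrac13\gamma_2(1-\gamma_1).\tag{2}$$

Suppose that $\gamma_1\le\frac12$. The right side of (2) is affine in $\gamma_2\in[0,\gamma_1]$, and its values at the two ends are $\gamma_1^2/3$ and $\gamma_1/3$. It is therefore at most $\gamma_1/3\le\frac16$, and also at most $(\gamma_1+\gamma_2)/5$. This proves (b), (c) and (d) in this case.

Suppose that $\gamma_1\ge\frac12$, and recall that $\gamma_1-\frac12\le\frac12(x-1)$. By (2), $\Lambda\le\ell(\gamma_1)+\frac13(1-\gamma_1)^2$. This convex function of $\gamma_1$ takes the values $\frac16,\frac{23}{100},\frac12$ at $\frac12,\frac7{10},1$. The first two values give (b). The first and last give $\Lambda\le\frac16+\frac23(\gamma_1-\frac12)$, and hence (c).

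Inequality (2) also gives $\Lambda-\frac15(\gamma_1+\gamma_2)\le\ell(\gamma_1)-\frac15\gamma_1$. This convex function takes the values $-\frac1{60},0,\frac3{10}$ at $\frac12,\frac59,1$. It is thus nonpositive on $[\frac12,\frac59]$ and at most $\frac35(\gamma_1-\frac12)$ on $[\frac12,1]$, which gives (d). $\square$

**Lemma 3.4 (Closing cost).** Let $j$ be a client and $s\in S$, and put $a=c(j,s)$ and $r=c(j,o)$. Then
$$(1-\gamma_s)\big(\phi_j(S-s)-a\big)\le\begin{cases}r+(\frac12-\Lambda)(a-r)&\text{if }r\le a,\\[2pt] a+(\frac32-\gamma_s)(r-a)&\text{if }r\ge a.\end{cases}$$

*Proof.* Let $g=1-\gamma_s$. The right side is nonnegative, so assume that $g>0$. We find a nonempty $B\subseteq S-s$ and a number $y\ge0$ such that $\bar c(o,B)\le yD_s$ and, with $\mu=\mu_{|B|}$,
$$g\big(\mu(1+2y)-1\big)\le1,\tag{3}$$
$$g(\mu y-1)\le\tfrac12-\Lambda.\tag{4}$$
Note that (3) can be rewritten as $g\mu y\le\frac12(1+g-g\mu)$.

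If $o$ is crowded, let $B$ attain $\psi_s$ and take $y=\bar c(o,B)/D_s$. Then (3) holds by the definition of $\gamma_s$. Since $g>\frac3{10}$, $\mu>\frac23$ and $\Lambda\le\frac7{30}$, we get
$$g(\mu y-1)\le\tfrac12-\tfrac12g(1+\mu)\le\tfrac14\le\tfrac12-\Lambda.$$

If $o$ is sparse, we take $B$ to be a single facility, so that (3) reads $2gy\le1$.

* For $s=s_1$ we have $x<2$, because $g>0$. Take $B=\{s_2\}$ and $y=x$. Then $2gy=x(2-x)\le1$. Also $\Lambda\le\frac12(\gamma_1^2+\gamma_2^2)=\frac12-\gamma_1\gamma_2$, and $g(x-1)\le gx/2=\gamma_1\gamma_2$. This proves (4).
* For $s=s_2$, take $B=\{s_1\}$ and $y=1/\min\{x,2\}$. For $s=s_i$ with $i\ge3$, take $B=\{s_1\}$ and $y=\frac12$. In both cases $2gy=1$ and $y\le1$, so (3) and (4) hold.

Now $D_s\le a+r$, so the group $B$ gives $\phi_j(S-s)\le\mu\big(r+y(a+r)\big)$. The quantity to be bounded is therefore at most the linear form
$$L(a,r)=g\big(\mu r+\mu y(a+r)-a\big).$$
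We have $L(1,1)\le1$ by (3) and $L(1,0)\le\frac12-\Lambda$ by (4). Using (3) again,
$$L(0,1)=g\mu+g\mu y\le\tfrac12+\tfrac12g(1+\mu)\le\tfrac32-\gamma_s.$$
To finish, write $(a,r)$ as $r(1,1)+(a-r)(1,0)$ or as $a(1,1)+(r-a)(0,1)$. $\square$

### 3.3 Choosing the swaps

We use two kinds of swaps. A *direct* swap $\langle s,o\rangle$ has weight $w_{so}$. In addition, each $s$ is closed to extent $\beta_s$ and each $o$ is opened to extent $u_o$. These closings and openings are matched proportionally to form *paired* swaps.

**Lemma 3.5 (Swap weights).** There are nonnegative numbers $w_{so},\beta_s,u_o$ with $\sum_s\beta_s=\sum_ou_o$ such that, for all $s\in S$ and $o\in S^*$:

1. $w_{so}\le\gamma_{so}$;
2. $\beta_s+\sum_{o'\ne o}w_{so'}\le1-\gamma_{so}$;
3. $u_o+\sum_{s'\in S}w_{s'o}\ge1-\Lambda_o$.

*Proof.* For every integer $q\ge2$ and every $\gamma\in[0,1]$,
$$\frac{q\gamma-1}{q(q-1)}\le\ell(\gamma).\tag{5}$$
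For $q=2$ and $q=3$, the left side is one of the expressions that define $\ell$. For $q\ge4$, the inequality $q\gamma-1\le q^2\gamma^2/4$ bounds it by $\gamma^2/3$.

Fix $s$, and set
$$\theta=\min\Big\{1,\sum_o\ell(\gamma_{so})\Big\},\qquad w_{so}=(\gamma_{so}-\theta)^+,\qquad b_s=1-\theta-\sum_ow_{so}.$$
Property 1 is clear. We claim that $b_s\ge0$. Let $I=\{o:\gamma_{so}>\theta\}$ and $q=|I|$. The claim is immediate if $q\le1$. If $q\ge2$, then $\theta<1$, and (5) gives
$$\theta\ge\sum_{o\in I}\ell(\gamma_{so})\ge\frac{\sum_{o\in I}\gamma_{so}-1}{q-1}.$$
This rearranges to $\sum_{o\in I}(\gamma_{so}-\theta)\le1-\theta$, as claimed. Moreover, for every $o$,
$$b_s+\sum_{o'\ne o}w_{so'}=1-\theta-w_{so}\le1-\gamma_{so}.\tag{6}$$

Next let $v_{so}=\big(\gamma_{so}-\ell(\gamma_{so})-w_{so}\big)^+$. Since $\gamma_{so}-w_{so}=\min\{\gamma_{so},\theta\}$ and $\ell(\gamma)\le\gamma$, we have
$$v_{so}=\gamma_{so}-w_{so}-\min\{\theta,\ell(\gamma_{so})\}.$$
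The choice of $\theta$ ensures that $\sum_o\min\{\theta,\ell(\gamma_{so})\}\ge\theta$. Therefore
$$\sum_ov_{so}\le\sum_o\gamma_{so}-1+b_s.\tag{7}$$

Having done this for every $s$, define $u_o=1-\sum_s\gamma_{so}+\sum_sv_{so}$. This is nonnegative by Claim 3.2. Property 3 holds because $v_{so}+w_{so}\ge\gamma_{so}-\ell(\gamma_{so})$. Summing (7) over $s$ and using $|S|=|S^*|$ gives $\sum_ou_o\le\sum_sb_s$. We may thus choose $\beta_s\in[0,b_s]$ with $\sum_s\beta_s=\sum_ou_o$. Property 2 follows from (6). $\square$

Let $U=\sum_ou_o$, and give $\langle s,o\rangle$ the weight
$$W_{so}=w_{so}+\beta_su_o/U,$$
omitting the second term if $U=0$. By properties 1 and 2, $\sum_oW_{so}\le1$ for every $s$. The total weight is therefore at most $k$.

### 3.4 The analysis

Fix a client $j$, and let $o$ be a facility of $S^*$ nearest to it. We use the notation of Section 3.2 for this $o$. Put
$$a=c(j,S),\qquad r=c(j,o),\qquad \phi=\phi_j(S),\qquad \Delta_s=\phi_j(S-s)-\phi\ge0.$$
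The weighted change in the client's payment is
$$E_j=\sum_{s\in S}\sum_{o'\in S^*}W_{so'}\big(\phi_j(S-s+o')-\phi\big).$$
We will show that $E_j\le(3r-a)/2$.

Any swap that closes $s$ changes $\phi_j$ by at most $\Delta_s$. If it also opens $o$, the client can use the group $\{o\}$. The change is then at most $\min\{\Delta_s,r-\phi\}$, which is at most $\Delta_s-(\phi-r)^+$. For swaps that open $o$, we use the first of these two bounds on the direct weight and the second on the paired weight. By property 2 of Lemma 3.5,
$$E_j\le\sum_s(1-\gamma_s)\Delta_s-u_o(\phi-r)^++\sum_sw_{so}\min\{\Delta_s,r-\phi\}.$$
Properties 3 and 1 now give, respectively,
$$E_j\le\sum_s(1-\gamma_s)\Delta_s-(1-\Lambda)(\phi-r)\qquad\text{if }r\le\phi,\tag{8}$$
$$E_j\le\sum_s(1-\gamma_s)\Delta_s+\sum_s\gamma_s\min\{\Delta_s,r-\phi\}\qquad\text{if }r>\phi.\tag{9}$$

**Lemma 3.6 (Clients that use one facility).** If $\phi=a$, then $E_j\le(3r-a)/2$.

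*Proof.* Let $s$ be a facility of $S$ nearest to $j$. The group $\{s\}$ is optimal, so $\Delta_{s'}=0$ for all $s'\ne s$. If $r\le a$, then (8) and Lemma 3.4 give
$$E_j\le r+(\tfrac12-\Lambda)(a-r)-(1-\Lambda)(a-r)=\tfrac12(3r-a).$$
If $r>a$, then (9) and Lemma 3.4 give
$$E_j\le a+(\tfrac32-\gamma_s)(r-a)+\gamma_s(r-a)=\tfrac12(3r-a).\qquad\square$$

**Lemma 3.7 (Clients that use several facilities).** If $\phi<a$, then $E_j\le(3r-a)/2$.

*Proof.* Let $T$ be an optimal group for $j$, and let $m=|T|$. Then $m\ge2$ and $\bar c(j,T)>0$. Scaling the metric changes neither the protections nor the weights, so assume that $\bar c(j,T)=1$. Thus $\phi=\mu_m$. Write $d_s=c(j,s)$ and $a=1-\eta$, where $\eta\ge0$.

We have $\Delta_s=0$ for $s\notin T$. For $s\in T$, the group $T-s$ gives
$$0\le\Delta_s\le\delta_s:=\mu_{m-1}\frac{m-d_s}{m-1}-\mu_m,\qquad\text{and}\qquad\sum_{s\in T}\delta_s=\frac1{3(m-1)}.$$
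Adding a facility $s\notin T$ to $T$ cannot lower the payment, so $\mu_{m+1}(m+d_s)/(m+1)\ge\mu_m$. In particular,
$$s\notin T\ \Longrightarrow\ d_s\ge\tfrac{17}{14}\ \text{ if }m=2,\qquad d_s\ge\tfrac{31}{27}\ \text{ if }m=3.\tag{10}$$

If $r>\phi$, then (9) gives $E_j\le\sum_s\Delta_s\le\frac13$. On the other hand, $r>\frac23$ and $a\le1$ give $(3r-a)/2>\frac12$. So assume from now on that $r\le\phi$. Define
$$V=\frac1{3(m-1)}-\sum_s(1-\gamma_s)\Delta_s,\qquad \sigma_m=\frac16-\frac1{3m(m-1)}.$$
Then $V\ge\sum_{s\in T}\gamma_s\delta_s$, and every term of this sum is nonnegative. By (8), it suffices to prove that
$$\Lambda(\phi-r)\le\tfrac12(r+\eta)+\sigma_m+V.\tag{11}$$

Recall that $s_1$ is the facility of $S$ nearest to $o$. Write $d_{s_1}=1+t$, where $t\ge-\eta$, and let $d'=c(j,S-s_1)$. The triangle inequality gives
$$D_1\ge1+t-r>\phi-r\ge0,\qquad D_2\le d'+r.\tag{12}$$
Hence $x$ is finite, and
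$$0\le(x-1)(\phi-r)\le D_2-D_1\le d'-(1+t)+2r.\tag{13}$$

**Groups with $m\ge3$.** By Claim 3.1, the nearest member of $T$ is at distance $1-\eta$ from $j$. The second nearest is then at distance at most $1+\eta/(m-1)$, so $d'\le1+\eta/2$. Since $t\ge-\eta$, we get $d'-(1+t)\le\frac32\eta-t^+$. Claim 3.3(c) and (13) yield
$$\Lambda(\phi-r)\le\frac{\phi-r}6+\frac{\frac32\eta-t^++2r}3=\frac\phi6+\frac{r+\eta}2-\frac{t^+}3.$$
For $m\ge4$ we have $\phi/6\le\frac18<\frac5{36}\le\sigma_m$, and (11) follows.

For $m=3$ we have $\phi=\frac79$ and $\sigma_3=\frac19$. If $\gamma_1\le\frac37$, then $\Lambda\le\frac17$ by Claim 3.3(b). So $\Lambda\phi\le\sigma_3$, and (11) holds. If $\gamma_1>\frac37$, it suffices to show that
$$V+\tfrac13t^+\ge\tfrac16\phi-\sigma_3=\tfrac1{54}.$$
This is clear if $t\ge\frac1{18}$. Otherwise $s_1\in T$ by (10), and $\delta_{s_1}=\frac1{18}-\frac5{12}t$. Then
$$V+\tfrac13t^+\ge\tfrac37\left(\tfrac1{18}-\tfrac5{12}t^+\right)+\tfrac13t^+\ge\tfrac1{42}.$$

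**Groups with $m=2$.** Here $\phi=\frac56$ and $\sigma_2=0$. For $s\in T$ we have $\delta_s=\frac76-d_s$, and hence $d_s\le\frac76$. If $s_1\in T$, then $\eta=|t|$, the other member of $T$ is at distance $d'=1-t$ from $j$, and $V\ge\gamma_1(\frac16-t)$. There are four cases.

*Case 1: $T=\{s_1,s_2\}$.* We have
$$V\ge\gamma_1(\tfrac16-t)+\gamma_2(\tfrac16+t)=\tfrac16(\gamma_1+\gamma_2)-t(\gamma_1-\gamma_2).$$
Inequality (13) gives $0\le(x-1)(\phi-r)\le2(r-t)$, so $t\le r$.

If $\gamma_1\le\frac59$, Claim 3.3(d) gives $\Lambda(\phi-r)\le\frac16(\gamma_1+\gamma_2)$. Since $t(\gamma_1-\gamma_2)\le t^+\le\frac12(r+\eta)$, inequality (11) follows.

If $\gamma_1>\frac59$, then $\gamma_1+\gamma_2\ge\frac12$, and Claim 3.3(d) gives
$$\Lambda(\phi-r)\le\tfrac16(\gamma_1+\gamma_2)-\tfrac1{10}r+\tfrac35(r-t)=\tfrac16(\gamma_1+\gamma_2)+\tfrac12r-\tfrac35t.$$
So (11) holds provided that $t(\gamma_1-\gamma_2-\frac35)\le\frac12|t|$. This is true because $\frac19\le\gamma_1-\gamma_2\le1$.

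*Case 2: $T\ne\{s_1,s_2\}$ and $o$ is sparse.* Some $s\in T$ has $D_s\ge D_3\ge2D_1$. By (12), $d_s+r\ge2(1+t-r)$, that is,
$$3r\ge2(1+t)-d_s.$$

If $s_1\notin T$, then (10) gives $3r\ge\frac{17}7-\frac76>\frac54$. Hence $\phi-r\le r$, and (11) follows from $\Lambda\le\frac12$.

If $s_1\in T$, then $d_s=1-t$, so $t\le r-\frac13$. By Claim 3.3(a),
$$\Lambda(\phi-r)-V\le\tfrac12\gamma_1(\tfrac56-r)-\gamma_1(\tfrac16-t)=\tfrac12\gamma_1(\tfrac12-r+2t)\le\tfrac12\gamma_1r\le\tfrac12r.$$

*Case 3: $o$ is crowded, $s_1\in T$ and $s_2\notin T$.* The other member $s$ of $T$ has $D_2\le D_s\le1-t+r$. By (10), $\frac{17}{14}\le d_{s_2}\le1-t+2r$, and so $r\ge\frac3{28}+\frac12t$. Claim 3.3(b) and $\gamma_1<\frac7{10}$ give
$$\Lambda(\phi-r)-V\le\gamma_1\left(\tfrac19-\tfrac13r+t\right)\le\gamma_1\left(\tfrac{19}{252}+\tfrac56t\right)\le\tfrac{19}{360}+\tfrac7{12}t^+.$$
On the other hand,
$$\tfrac12(r+\eta)\ge\tfrac3{56}+\tfrac14t+\tfrac12|t|\ge\tfrac3{56}+\tfrac34t^+.$$
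Since $\frac{19}{360}<\frac3{56}$, inequality (11) holds.

*Case 4: $o$ is crowded and $s_1\notin T$.* When one member of $T$ is closed, the client can form a group from $s_1$ and the other member. Therefore
$$\sum_{s\in T}\Delta_s\le\tfrac5{12}\big(2+2(1+t)\big)-\tfrac53=\tfrac56t.$$
So $V\ge\frac13-\frac56t$. As also $V\ge0$, we obtain $V\ge\frac3{10}(\frac13-\frac56t)=\frac1{10}-\frac14t$.

Let $y=\bar c(o,T)/D_1\ge1$. We have $\psi(s_1,T)=(10y-1)/6$. Bounding a concave function by its tangent at $y=1$, we get
$$\gamma_1\le1-\frac6{10y-1}\le\frac13+\frac{20}{27}(y-1).$$
By Claim 3.3(b), $\Lambda\le\frac19+\frac14(y-1)$. By (12),
$$(y-1)(\phi-r)\le\bar c(o,T)-D_1\le(1+r)-(1+t-r)=2r-t.$$
Hence $\Lambda(\phi-r)\le\frac5{54}+\frac12r-\frac14t\le\frac12r+V$. This proves (11) in the last case. $\square$

Adding Lemmas 3.6 and 3.7 over all clients, we obtain
$$\sum_{s\in S}\sum_{o\in S^*}W_{so}\big(\Phi(S-s+o)-\Phi(S)\big)\le\tfrac12\big(3\,\mathrm{cost}(S^*)-\mathrm{cost}(S)\big).$$
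Suppose that the right side is negative. The weights sum to at most $k$, so some pair decreases $\Phi$ by at least $\big(\mathrm{cost}(S)-3\,\mathrm{cost}(S^*)\big)/(2k)$. Such a pair has $o\notin S$, and so it is a swap. The same conclusion holds for $k=1$, where $\Phi=\mathrm{cost}$ and one swap leads from $S$ to $S^*$. This proves our main result.

**Theorem 3.8.** *Let $S$ and $S^*$ be sets of $k$ facilities in an instance of metric $k$-median. If $\mathrm{cost}(S)>3\,\mathrm{cost}(S^*)$, then some single swap decreases $\Phi(S)$ by at least*
$$\frac{\mathrm{cost}(S)-3\,\mathrm{cost}(S^*)}{2k}.$$
*In particular, single-swap local search on $\Phi$ has locality gap at most 3.*

Let $S$ be the output of the procedure in Figure 1, and let $S^*$ be optimal. The theorem gives
$$\mathrm{cost}(S)-3\,\mathrm{cost}(S^*)\le\tfrac\varepsilon4\Phi(S)\le\tfrac\varepsilon4\mathrm{cost}(S).$$
Since $\varepsilon\le1$, it follows that $\mathrm{cost}(S)\le(3+\varepsilon)\,\mathrm{cost}(S^*)$.

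The swap weights do not depend on the clients. The theorem therefore also holds when clients have nonnegative demands that multiply their terms in both $\mathrm{cost}$ and $\Phi$.

### 3.5 A nearly tight example

Figure 2 shows an instance with $k=3$ that consists of two paths. Points on different paths are at distance 1000. The facilities are $s,s',s'',o,o',o''$. There is one client at each of $o,o',o''$, and there are five clients at each of $v',v''$.

```
   o' ---72--- s ---72--- o''

   s' --5-- v' ---7--- o ---7--- v'' --5-- s''
```
**Figure 2: A local optimum that costs 103/35 times a competing solution.**

Let $S=\{s,s',s''\}$. A group that contains a facility from the other path costs a client at least $\frac23\cdot\frac{1000}3>144$. No client uses such a group while a facility on its own path is open. The first path thus contributes $144$ to $\Phi(S)$, and the second contributes $2\cdot5\cdot5+\frac56\cdot12=60$. So $\Phi(S)=204$. Up to symmetry there are four swaps.

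1. After $\langle s,o'\rangle$, the first path contributes $0+144$ and the second is unchanged.
2. After $\langle s,o\rangle$, the first path alone contributes at least $2\cdot\frac23\cdot1000$.
3. After $\langle s',o\rangle$, the first path is unchanged. A client at $v'$ pays 7, a client at $v''$ pays $\min\{5,\frac56\cdot6\}=5$, and the client at $o$ pays 0. The second path again contributes 60.
4. After $\langle s',o'\rangle$, the first path contributes $0+\min\{72,\frac56\cdot108\}=72$. The second contributes $5\cdot19+5\cdot5+12=132$.

None of these swaps decreases $\Phi$, so $S$ is locally optimal. Its service cost is $144+50+12=206$, whereas $\{o,o',o''\}$ has service cost 70.

**Theorem 3.9.** *For metric $k$-median, single-swap local search on $\Phi$ has locality gap at least $103/35$.*

## 4. CONCLUSIONS AND OPEN PROBLEMS

Changing the function that guides the search reduces the single-swap locality gap of metric $k$-median from 5 to at most 3. For our potential, the exact gap lies between $103/35$ and 3, and we have not determined it. We also do not know the smallest single-swap gap that a potential depending only on each client's distances can achieve. In particular, it is open whether such a potential can reach the constant 2.836 that [6] obtains with large swaps. Finally, it would be interesting to find a potential of the same kind for $k$-means.
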